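# Conglomerability, countable additivity and the RIP

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the running intersection property, pairwise compatible coherent lower previsions have a coherent joint. For marginals that are lower envelopes of probability mass functions, we ask whether the joint can be taken fully conglomerable, or again such an envelope. In general it cannot: two pairwise compatible marginals on countable spaces may be dominated by no fully conglomerable model. We give conditions on the separator marginals under which such a joint exists, and under which the natural extension is one. These conditions are necessary if the conclusion is to hold for all pairs of marginals with a given separator marginal. For conglomerability, necessity assumes that some event of the separator and its complement have positive lower probability. When the separator marginals are 2-monotone, the natural extension is always fully conglomerable, whereas a 2-monotone separator always preserves countable additivity if and only if the non-zero imprecisions of its events are bounded away from zero.

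## 1 Introduction

The *marginal problem* asks whether a number of assessments on overlapping sets of variables come from one joint model. For probabilities and for relations, pairwise compatibility suffices exactly when these sets satisfy the *running intersection property* (RIP) [1,2,3]. Studený [4] obtained the same result in other calculi. Miranda and Zaffalon [5,6] extended it to sets of desirable gambles and coherent lower previsions on arbitrary spaces, and showed that the natural extension can be computed by propagation in a join tree. Their theorem has since been recast in terms of information algebras [7] and extended to finitely represented sets of desirable gamble sets [8].

The joint in [5,6] is a finitely additive object. On infinite spaces this is often not enough. Walley's theory [9] requires a model to be *fully conglomerable*, so that it can be updated coherently on any partition, and the usual way of securing this is to take lower envelopes of countably additive probabilities [10]. Natural extension need not preserve conglomerability [11], and independent products need not exist in Walley's theory [12]. The relation of the RIP theorem to conglomerable extensions was left open in [5].

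Here we answer this question for marginals that are lower envelopes of probability mass functions, which we call *σ-envelopes*. On countable spaces these are all the envelopes of countably additive probabilities. The answer depends on the credal set $K$ that two neighbouring marginals induce on their common variables, the *separator*. We associate with $K$ three spaces of affine functionals, $\mathcal A(K)\subseteq\mathcal W(K)\subseteq\mathcal B(K)$. The first consists of the uniform limits of expectations of gambles, the second is its closure under bounded absolutely convergent sums, and the third contains all bounded affine functionals. A space satisfies the *minimum principle* when its elements are non-negative as soon as they are so on a dense subset of $K$. Our criteria are the following.

| For all pairs of σ-envelopes that share $K$: | some joint is | the natural extension is |
|---|---|---|
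| fully conglomerable | iff $\mathcal W(K)$ satisfies the minimum principle | iff $\mathcal W(K)=\mathcal A(K)$ |
| a σ-envelope | iff $\mathcal B(K)$ satisfies the minimum principle | iff $\mathcal B(K)=\mathcal A(K)$ |

Sufficiency holds for any number of marginals under RIP. Necessity in the first row assumes that some event of the separator and its complement have positive lower probability.

The criteria have three main consequences. First, the RIP theorem fails in Walley's theory, already for three countable variables. Second, it holds whenever the separator marginals are 2-monotone, however complicated the σ-envelopes on the larger sets may be. Third, this positive result cannot be obtained by gluing mass functions, because the conglomerable joint may be dominated by none.

Section 2 introduces the necessary concepts. Sections 3 and 4 prove sufficiency for conglomerability and for countable additivity, and Section 5 proves necessity. Section 6 treats 2-monotone separators, and Section 7 concludes.

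## 2 Preliminary concepts

### 2.1 Lower previsions, conglomerability and countable additivity

A *gamble* on a set $\mathcal X$ is a bounded real function. A *coherent lower prevision* $\underline P$ is a superadditive, positively homogeneous real functional on all gambles with $\underline P(f)\ge\inf f$. Its conjugate is $\overline P(f):=-\underline P(-f)$, and we write $\underline P(B)$ for $\underline P(I_B)$.

We call $\underline P$ *conglomerable* when it is fully conglomerable in the sense of [9, Section 6.8]. This means that, for every gamble $f$ and all pairwise disjoint events $B_1,B_2,\dots$,
$$\underline P(B_m)>0\text{ and }\underline P(I_{B_m}f)\ge0\ \ \forall m\quad\Longrightarrow\quad\underline P(I_{\cup_mB_m}f)\ge0.\tag{1}$$
A conglomerable set of desirable gambles induces a conglomerable lower prevision, and the strictly desirable gambles of a conglomerable lower prevision form a conglomerable set [11]. Our results can therefore also be read in terms of sets of strictly desirable gambles.

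A *mass function* is a non-negative $P\in\ell^1(\mathcal X)$ with sum one, and $P(f)$ denotes its expectation. Let $\mathcal M(\underline P)$ be the set of mass functions that dominate $\underline P$. It is convex and closed in $\ell^1(\mathcal X)$, and hence closed under countable mixtures. We call $\underline P$ a *σ-envelope* when it is the lower envelope of $\mathcal M(\underline P)$. Every σ-envelope satisfies (1).

Unless stated otherwise, density refers to $\|\cdot\|_1$. Since the gambles form the dual of $\ell^1(\mathcal X)$, a convex subset of $\mathcal M(\underline P)$ with lower envelope $\underline P$ is dense in $\mathcal M(\underline P)$.

### 2.2 Compatibility and RIP

Consider non-empty sets $\mathcal X_1,\dots,\mathcal X_n$. Let $\mathcal X_S:=\times_{k\in S}\mathcal X_k$ and $\mathcal X^n:=\mathcal X_{\{1,\dots,n\}}$. We identify a gamble on $\mathcal X_S$ with the corresponding gamble on $\mathcal X^n$.

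Sets $S_1,\dots,S_r$ with union $\{1,\dots,n\}$ satisfy *RIP* when for every $i\ge2$ there is $i^*<i$ with $S_i\cap(\cup_{j<i}S_j)\subseteq S_{i^*}$. The edges $\{i,i^*\}$ form a *join tree* with root 1, in which $i^*$ is the parent of $i$. We write $i\sim j$ for adjacent vertices. Removing their edge leaves two components, $V_{ij}\ni i$ and $V_{ji}\ni j$. The variables that occur in both components are exactly those of the *separator* $T_{ij}:=S_i\cap S_j$ [13].

Coherent lower previsions $\underline P_i$ on $\mathcal X_{S_i}$ are *pairwise compatible* when any two have the same marginal on their common variables. A *joint* is a coherent lower prevision on $\mathcal X^n$ with marginals $\underline P_1,\dots,\underline P_r$. Under RIP and pairwise compatibility a joint exists [5, Corollary 1], and the smallest one is the *natural extension*
$$\underline E(f)=\sup\Big\{\sum_i\underline P_i(g_i):\ g_i\text{ a gamble on }\mathcal X_{S_i},\ \sum_ig_i\le f\Big\}.\tag{2}$$

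We shall work under the following assumption.

**(A)** *The sets $S_1,\dots,S_r$ satisfy RIP, and $\underline P_1,\dots,\underline P_r$ are pairwise compatible σ-envelopes.*

We then put $\mathcal M_i:=\mathcal M(\underline P_i)$. For $i\sim j$, we let $K_{ij}=K_{ji}$ be the set of mass functions dominating the common marginal on $\mathcal X_{T_{ij}}$. By Section 2.1,
$$\text{the }T_{ij}\text{-marginals of the elements of }\mathcal M_i\text{ form a dense convex subset of }K_{ij}.\tag{3}$$
The difficulty is that the dense subsets coming from $i$ and from $j$ may be disjoint.

Assuming only that the marginals are conglomerable would be too weak, even when they share no variables. The next example is an instance of the non-conglomerability studied in [14].

*Example 1.* Let $X$ have a strictly positive mass function on $\{0,1,\dots\}$. Let $Z$ have a $\{0,1\}$-valued finitely additive distribution on $\{1,2,\dots\}$ that vanishes on singletons. Both models are conglomerable. Every joint violates (1) for $f=-I_{X=0}$ and $B_m=\{X=m\}\cup\{X=0,Z=m\}$. ♦

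### 2.3 Functionals on a credal set

Let $\underline Q$ be a σ-envelope on $\mathcal Y$ and $K:=\mathcal M(\underline Q)$. We regard a gamble $h$ on $\mathcal Y$ as the functional $Q\mapsto Q(h)$ on $K$. A sequence of functionals $(H_m)$ is *summable* when $\sup_{Q\in K}\sum_m|H_m(Q)|<\infty$. We define:

- $\mathcal B(K)$, the space of bounded affine functionals on $K$;
- $\mathcal A(K)$, the closure of the gambles under uniform convergence on $K$;
- $\mathcal W(K)$, the smallest linear subspace of $\mathcal B(K)$ that contains the gambles and the pointwise sum of each of its summable sequences.

Telescoping shows that $\mathcal A(K)\subseteq\mathcal W(K)$. Every $H\in\mathcal B(K)$ commutes with countable mixtures, because the normalised tail of such a mixture belongs to $K$ and $H$ is bounded.

One of these spaces satisfies the *minimum principle* when each of its elements that is non-negative on a dense subset of $K$ is non-negative on $K$. The space $\mathcal A(K)$ always does, since its elements are continuous. If $K$ is finite-dimensional, the three spaces coincide. This covers finite separators and precise separator marginals.

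## 3 Conglomerable joints

**Theorem 1.** *Assume (A).*

*(a) If every $\mathcal W(K_{ij})$ satisfies the minimum principle, then $\underline P_1,\dots,\underline P_r$ have a conglomerable joint.*

*(b) If $\mathcal W(K_{ij})=\mathcal A(K_{ij})$ for every edge, then $\underline E$ is conglomerable.*

The idea is to let adjacent vertices exchange elements of $\mathcal W(K_{ij})$, and not only gambles. For $P\in\mathcal M_i$ and a functional $H$ on $K_{ij}$, we write $H(P)$ for the value of $H$ at the marginal of $P$.

A *certificate* for a gamble $f$ on $\mathcal X^n$ consists of gambles $g_i$ on $\mathcal X_{S_i}$ and functionals $H_{ij}=-H_{ji}\in\mathcal W(K_{ij})$ such that
$$\sum_ig_i\le f,\qquad P(g_i)\ge\sum_{j\sim i}H_{ij}(P)\quad\text{for all }i\text{ and }P\in\mathcal M_i.\tag{4}$$
Let $\mathcal C$ be the set of gambles that have a certificate. It is a convex cone, it contains $0$, and it contains every gamble that dominates one of its elements.

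Given gambles $h_{ij}=-h_{ji}$ on $\mathcal X_{T_{ij}}$, we may replace $g_i$ by $g_i-\sum_{j\sim i}h_{ij}$ and $H_{ij}$ by $H_{ij}-h_{ij}$. This *shift* preserves (4) and the sum $\sum_ig_i$. It is determined by the gambles $h_{ii^*}$, $i\ge2$.

In the next two lemmas we assume the hypotheses of Theorem 1(a).

**Lemma 1.** *If $f\in\mathcal C$ is a gamble on $\mathcal X_{S_k}$, then $\underline P_k(f)\ge0$.*

*Proof.* If $k$ is the only vertex, this is (4). Otherwise take a leaf $i\ne k$, with neighbour $j$. Let $h$ be the supremum of $g_i$ over the variables in $S_i\setminus T_{ij}$. These variables occur neither in $f$ nor in any other $g_l$, so $h+\sum_{l\neq i}g_l\le f$.

For $P\in\mathcal M_i$ we have $P(h)\ge P(g_i)\ge H_{ij}(P)$. By (3) and the minimum principle, $h\ge H_{ij}$ on all of $K_{ij}$. Therefore
$$P(g_j+h)\ge\sum_{l\sim j,\,l\ne i}H_{jl}(P)\qquad\text{for all }P\in\mathcal M_j.$$
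Replacing $g_j$ by $g_j+h$ thus gives a certificate on the tree without $i$, and we conclude by induction. ∎

The main step is to add infinitely many certificates. Their components need not have disjoint supports and their series need not converge, so they must first be shifted. Our shifts are adapted from max-sum propagation [13].

**Lemma 2.** *If $f_1,f_2,\ldots\in\mathcal C$ have disjoint supports and $f=\sum_mf_m$ is bounded, then $f\in\mathcal C$.*

*Proof.* We may assume $|f|\le1$. Let $(g_i^m,H_{ij}^m)$ be a certificate for $f_m$, and put $s_m:=\sum_ig_i^m$. Then $s_m\in\mathcal C$ and $s_m\le f_m$, so that $\sum_ms_m^+\le1$. Let $C:=r+4$.

*Step 1: shifting the first $N$ certificates.* Define
$$\Phi:=2-\sum_{m\le N}s_m\ \ge\ \sum_{m\le N}|s_m|.$$
Let $\Phi_i$ be the infimum of $\Phi$ over the variables outside $S_i$. Since $2-\Phi_i\ge\sum_{m\le N}s_m\in\mathcal C$, Lemma 1 gives $P(\Phi_i)\le2$ for all $P\in\mathcal M_i$.

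For each edge and each $y\in\mathcal X_{T_{ij}}$, choose $\omega_{ij}(y)=\omega_{ji}(y)\in\mathcal X^n$ that extends $y$ and minimises $\Phi$ to within 1 among all extensions of $y$. Shift the $m$-th certificate by
$$h^m_{ii^*}(y):=\sum_{k\in V_{ii^*}}g_k^m(\omega_{ii^*}(y)),$$
and denote the shifted gambles by $\tilde g_i^m$.

Fix $i$ and $x\in\mathcal X_{S_i}$, and write $\omega_{ij}(x)$ for the value of $\omega_{ij}$ at the projection of $x$. Let $\omega(x)\in\mathcal X^n$ agree with $x$ on $S_i$, and with $\omega_{ij}(x)$ on the variables of the branch $V_{ji}$, for each $j\sim i$. Substituting the definitions gives
$$\tilde g_i^m(x)=s_m(\omega(x))-s_m(\omega_{ii^*}(x)),\tag{5}$$
where the last term is absent if $i=1$.

Once the variables in $T_{ij}$ are fixed, the contributions of $V_{ij}$ and $V_{ji}$ to $\Phi$ depend on disjoint sets of variables. At $\omega_{ij}(x)$, each contribution is therefore within 1 of its own infimum. There are at most $r-1$ branches at $i$, so $\Phi(\omega(x))\le\Phi_i(x)+r-1$. Also $\Phi(\omega_{ii^*}(x))\le\Phi_i(x)+1$. By (5), $\sum_{m\le N}|\tilde g_i^m|\le2\Phi_i+r$, and hence
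$$\sum_{m\le N}P(|\tilde g_i^m|)\le C\qquad\text{for all }P\in\mathcal M_i.$$

*Step 2: letting $N\to\infty$.* The shifts $h^m_{ii^*}$ depend on $N$, but they are bounded by $\sum_k\sup|g_k^m|$, which does not. Take their pointwise limits along a free ultrafilter on $\mathbb N$. The last inequality, restricted to finitely many $m$ and finitely many points of $\mathcal X_{S_i}$, passes to the limit. As $P$ is a mass function, we can then remove both restrictions. After shifting by these limits, we may thus assume that
$$\sum_{m=1}^\infty P(|g_i^m|)\le C\qquad\text{for all }i\text{ and }P\in\mathcal M_i.\tag{6}$$

*Step 3: summing the functionals.* We claim that $\sum_{m\in I}H^m_{ij}\le C|V_{ij}|$ on $K_{ij}$, for every finite $I$ and every ordered pair $i\sim j$. We use induction on $|V_{ij}|$. For $P\in\mathcal M_i$, (4) and (6) give
$$\sum_{m\in I}H_{ij}^m(P)\le\sum_{m\in I}P(g_i^m)+\sum_{k\sim i,\,k\ne j}\ \sum_{m\in I}H^m_{ki}(P)\le C|V_{ij}|.$$
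By (3) and the minimum principle, the bound extends to $K_{ij}$.

Applying the claim to both orientations of an edge, we get $\sum_m|H^m_{ij}|\le Cr$. Hence $H_{ij}:=\sum_mH_{ij}^m$ belongs to $\mathcal W(K_{ij})$.

Call a point of $\mathcal X_{S_i}$ or $\mathcal X_{T_{ij}}$ *possible* when it has positive upper probability. Since the marginals are σ-envelopes, the possible points of $\mathcal X_{T_{ij}}$ are exactly the projections of the possible points of $\mathcal X_{S_i}$. By (6), the series $G_i:=\sum_mg_i^m$ converges absolutely at possible points. Put $G_i:=-\infty$ elsewhere. Then $P(|G_i|)\le C$ on $\mathcal M_i$, and by dominated convergence $(G_i,H_{ij})$ satisfies the inequalities (4). It remains to make the $G_i$ bounded.

*Step 4: bounding the sums.* For possible $y\in\mathcal X_{T_{ij}}$, let $t_{ij}(y)$ be the supremum of $\sum_{k\in V_{ij}}G_k$ over the extensions of $y$. Put $t_{ij}(y):=0$ at the other points. By induction on $|V_{ij}|$, at possible $y$ we have $t_{ij}(y)>-\infty$ and
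$$t_{ij}(y)=\sup\Big\{G_i(x)+\sum_{k\sim i,\,k\ne j}t_{ki}(x):\ x\in\mathcal X_{S_i}\text{ possible and extending }y\Big\}.\tag{7}$$
The same induction shows that $Q(t_{ij}^-)\le C|V_{ij}|$ for all $Q\in K_{ij}$. Indeed, (7) gives this for the marginals of $\mathcal M_i$, and (3) and Fatou's lemma extend it to $K_{ij}$.

Since $\sum_kG_k\le1$, we have $t_{ij}+t_{ji}\le1$. Thus $t_{ij}$ is real-valued, and $Q(|t_{ij}|)\le Cr+1$ on $K_{ij}$. The gambles $t_{ij}I_{\{m-1\le|t_{ij}|<m\}}$ then form a summable sequence, so $Q\mapsto Q(t_{ij})$ belongs to $\mathcal W(K_{ij})$.

We may therefore shift $(G_i,H_{ij})$ by the functions $t_{ii^*}$. The result $(G_i',H'_{ij})$ still satisfies (4), with $H'_{ij}\in\mathcal W(K_{ij})$. By (7), $G'_i\le0$ for $i\ge2$. Moreover $G_1'\le1$, since $G_1'$ is the supremum of $\sum_kG_k$ over the variables outside $S_1$.

Finally, let $g_i:=\max\{G_i',-2\}$. These are gambles, and they satisfy the second inequality in (4). At a point where no truncation occurs, $\sum_ig_i=\sum_iG_i\le f$. At any other point, $\sum_ig_i\le-1\le f$. Hence $f\in\mathcal C$. ∎

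*Proof of Theorem 1.* (a) Let $\underline F(f):=\sup\{a:f-a\in\mathcal C\}$. By Lemma 1, $\mathcal C$ contains no negative constant, so $\underline F$ is a coherent lower prevision. If $f$ is a gamble on $\mathcal X_{S_k}$, then $f-\underline P_k(f)\in\mathcal C$. Together with Lemma 1, this shows that $\underline F$ is a joint.

Suppose that the premises of (1) hold for $\underline F$, and let $\varepsilon>0$. Then $\underline F(I_{B_m}(f+\varepsilon))>0$, so $I_{B_m}(f+\varepsilon)\in\mathcal C$. By Lemma 2 the sum of these gambles is in $\mathcal C$, whence $\underline F(I_{\cup_mB_m}f)\ge-\varepsilon$. Thus $\underline F$ is conglomerable.

(b) Part (a) applies, and $\underline F\ge\underline E$. If $f-a\in\mathcal C$, we can shift its certificate so that $|H_{ij}|\le\varepsilon$ on every edge. Then $\underline P_i(g_i)\ge-r\varepsilon$, and (2) gives $\underline E(f)\ge a-r^2\varepsilon$. Hence $\underline F=\underline E$. ∎

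The *conglomerable natural extension* is the smallest conglomerable coherent lower prevision that dominates the assessments. In case (a) it lies between $\underline E$ and $\underline F$, so it corrects none of the marginals. In case (b) it is the ordinary natural extension.

## 4 Countably additive joints

**Theorem 2.** *Assume (A).*

*(a) If every $\mathcal B(K_{ij})$ satisfies the minimum principle, then some joint is a σ-envelope.*

*(b) If $\mathcal B(K_{ij})=\mathcal A(K_{ij})$ for every edge, then $\underline E$ is a σ-envelope.*

The proof uses the successive approximations familiar from the open mapping theorem.

*Proof.* We can add the marginals one at a time in the order given by RIP. This leaves the separator marginals unchanged, and (2) can be computed in the same way. It is therefore enough to consider two marginals, on $\mathcal X\times\mathcal Y$ and $\mathcal Y\times\mathcal Z$. Let $K:=K_{12}$, and let $\pi$ denote marginalisation to $\mathcal Y$.

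On the linear space $V:=\{a(Q-Q'):a\ge0,\ Q,Q'\in K\}$, let $\|v\|_K$ be the infimum of the coefficients $a$ in such representations of $v$. This is a norm, and $\|v\|_1\le2\|v\|_K$. For fixed $Q_0\in K$, every bounded linear functional $\ell$ on $V$ defines an element $Q\mapsto\ell(Q-Q_0)$ of $\mathcal B(K)$. By (3), the minimum principle and the Hahn–Banach theorem, $\pi\mathcal M_1$ and $\pi\mathcal M_2$ are dense in $K$ for $\|\cdot\|_K$.

*Claim.* If $P_i\in\mathcal M_i$ and $\|\pi P_1-\pi P_2\|_K<\delta$, there are $P_i'\in\mathcal M_i$ with $\pi P_1'=\pi P_2'$ and $\|P_i'-P_i\|_1\le4\delta$.

To see this, let $v_0:=\pi P_1-\pi P_2$. Given $v_m$ with $\|v_m\|_K<2^{-m}\delta$, write $v_m=a_m(Q-Q')$ with $a_m<2^{-m}\delta$. Choose $R_i^m\in\mathcal M_i$ with $\pi R_1^m$ so close to $Q'$, and $\pi R_2^m$ so close to $Q$, that
$$v_{m+1}:=v_m+a_m(\pi R_1^m-\pi R_2^m)$$
has norm less than $2^{-m-1}\delta$. Then $P_i':=(P_i+\sum_ma_mR_i^m)/(1+\sum_ma_m)$ proves the claim.

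(a) Let $\mathcal M$ be the set of mass functions on $\mathcal X\times\mathcal Y\times\mathcal Z$ with marginals in $\mathcal M_1$ and $\mathcal M_2$. Any $P_1',P_2'$ as in the claim are the marginals of their conditionally independent product given $\mathcal Y$. By the claim and $\|\cdot\|_K$-density, the marginals of $\mathcal M$ are dense in $\mathcal M_1$ and in $\mathcal M_2$. The lower envelope of $\mathcal M$ is thus a joint.

(b) The elements of $\mathcal M$ dominate $\underline E$. It suffices to prove $\underline E(f)\ge0$ when $|f|\le1$ and $P(f)\ge0$ for all $P\in\mathcal M$. Fix $\varepsilon>0$. Let $\Gamma\subseteq\ell^1\times\ell^1\times V\times\mathbb R$ be the convex set of all
$$(P_{XY}-P_1,\ P_{YZ}-P_2,\ \pi P_1-\pi P_2,\ t),$$
where $P$ is any mass function on the product, $P_i\in\mathcal M_i$ and $t\ge P(f)+\varepsilon$.

Suppose that all four components have norm less than $\delta$, and take $P_i'$ from the claim. On the support of $P$, let $R:=P\min\{1,P_1'/P_{XY},P_2'/P_{YZ}\}$, and let $R:=0$ elsewhere. The mass lost is at most $5\delta$. The remainders $P_1'-R_{XY}$ and $P_2'-R_{YZ}$ are non-negative and have the same marginal on $\mathcal Y$. Adding their conditionally independent product to $R$ gives an element of $\mathcal M$ within $10\delta$ of $P$. Hence $\delta>t\ge\varepsilon-10\delta$.

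It follows that $\Gamma$ is at positive distance from the origin. By separation, there are gambles $g$ on $\mathcal X\times\mathcal Y$ and $k$ on $\mathcal Y\times\mathcal Z$, a functional $H\in\mathcal B(K)$ and $\lambda\ge0$ such that
$$P\big(\lambda(f+\varepsilon)-g-k\big)+P_1(g)+P_2(k)+H(\pi P_1)-H(\pi P_2)\ge1$$
for all $P,P_1,P_2$. Choose a gamble $h$ within $1/4$ of $H$ on $K$. Then
$$\inf\big(\lambda(f+\varepsilon)-g-k\big)+\underline P_1(g+h)+\underline P_2(k-h)\ge\tfrac12.$$
By (2), $\underline E(\lambda(f+\varepsilon))\ge1/2$. Thus $\lambda>0$ and $\underline E(f)\ge-\varepsilon$. ∎

## 5 Necessity of the conditions

Fix a σ-envelope $\underline Q$ on $\mathcal Y$, and let $K:=\mathcal M(\underline Q)$. A *pair over $\underline Q$* consists of σ-envelopes on $\mathcal X\times\mathcal Y$ and $\mathcal Y\times\mathcal Z$, for some sets $\mathcal X$ and $\mathcal Z$, both with marginal $\underline Q$. We treat two cases together.

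- **Case σ.** Here $\mathcal H:=\mathcal B(K)$, and a coherent lower prevision is *admissible* when it is a σ-envelope.
- **Case c.** Here $\mathcal H:=\mathcal W(K)$, and *admissible* means conglomerable. We assume that $\mathcal Y$ has a partition $\{Y_1,Y_2\}$ with $\beta:=\min_i\underline Q(Y_i)>0$.

**Theorem 3.** *In either case the following hold.*

*(a) Every pair over $\underline Q$ has an admissible joint if and only if $\mathcal H$ satisfies the minimum principle.*

*(b) Every pair over $\underline Q$ has an admissible natural extension if and only if $\mathcal H=\mathcal A(K)$.*

*(c) If $\{H\ge a\}$ and $\{H\le b\}$ are dense in $K$ for some $H\in\mathcal H$ and $a>b$, then some pair over $\underline Q$ is dominated by no admissible lower prevision.*

*If $\mathcal Y$ is countable, the same holds with $\mathcal X$ and $\mathcal Z$ required to be countable.*

The pairs we use have the following form. Take dense sets $A_1,A_2\subseteq K$ and a countable set $\mathcal U$. Let $\mathcal X:=A_1\times\mathcal U$ and $\mathcal Z:=A_2\times\mathcal U$, with coordinates $(\Theta_1,U_1)$ and $(\Theta_2,U_2)$. For $Q\in A_i$, let $R^i_Q$ be a mass function for $(\Theta_i,U_i,Y)$ under which $\Theta_i=Q$ and $Y$ has distribution $Q$. Then
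$$\underline P_i:=\inf_{Q\in A_i}R_Q^i,\qquad i=1,2,\tag{8}$$
is a pair over $\underline Q$.

We call a gamble *indifferent* for $\underline F$ when its lower and upper previsions are both zero. Such gambles form a linear space, and adding one does not change the value of $\underline F$. If $\underline F$ dominates $\underline P_i$, then any gamble with zero expectation under all the $R_Q^i$ is indifferent.

**Lemma 3.** *Given $H\in\mathcal H$ and $A_1,A_2$, we can choose $\mathcal U$ and the $R_Q^i$ so that $H(\Theta_1)-H(\Theta_2)$ is indifferent for every admissible $\underline F$ that dominates the pair (8).*

*Proof.* In Case σ, let $\mathcal U$ be a singleton. The gambles $I_{\Theta_i=Q}(I_{Y=y}-Q(y))$ are indifferent, so every $P\in\mathcal M(\underline F)$ has $Y$-marginal $P_Y=\sum_QP(\Theta_i=Q)\,Q$. Hence $P(H(\Theta_1))=H(P_Y)=P(H(\Theta_2))$.

Now consider Case c. For a countable family $\mathcal F$ of summable sequences in $\mathcal B(K)$, let $\langle\mathcal F\rangle$ be the smallest linear space that contains the gambles, and contains the sum of a sequence in $\mathcal F$ whenever it contains all its terms. The union of the spaces $\langle\mathcal F\rangle$ is a linear space closed under sums of summable sequences. It therefore includes $\mathcal W(K)$, and we can choose $\mathcal F=\{(H_{lm})_{m\ge1}:l\ge1\}$ with $H\in\langle\mathcal F\rangle$.

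Take $c_l>0$ with $\sum_lc_l\big(1+\sup_K\sum_m|H_{lm}|\big)\le\beta$. Let $\mathcal U$ consist of a point $*$ and the triples $(l,m,s)$ with $s\in\{1,-1,0\}$. Under $R_Q^i$, give the values $(l,m,1)$, $(l,m,-1)$ and $(l,m,0)$ of $U_i$ the respective probabilities
$$c_lH_{lm}(Q)^+,\qquad c_lH_{lm}(Q)^-,\qquad c_l2^{-m}.$$
Their total is at most $\beta\le Q(Y_i)$. We can thus choose $R^i_Q$ so that $U_i=*$ whenever $Y\notin Y_i$.

Let $\mathcal G$ be the linear space of those $G\in\mathcal B(K)$ for which $G(\Theta_1)-G(\Theta_2)$ is indifferent. It contains every gamble $h$, because $\Theta_i(h)-h(Y)$ is indifferent for $i=1,2$.

Fix $l$, and suppose that $H_{lm}\in\mathcal G$ for all $m$. Let $B_m^i$ be the event that $Y\in Y_i$ and $U_i=(l,m,s)$ for some $s$. Let $u_m^i$ equal this $s$ on $B^i_m$, and $0$ elsewhere. By construction, the gambles
$$u_m^i-c_lH_{lm}(\Theta_i)\qquad\text{and}\qquad\sum_mu^i_m-c_l\sum_mH_{lm}(\Theta_i)\tag{9}$$
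are indifferent. Hence so is each $u_m^1-u_m^2$.

The events $B_m:=B_m^1\cup B_m^2$ are pairwise disjoint, and $\underline F(B_m)\ge c_l2^{-m}>0$. Applying (1) to $\pm\sum_m(u_m^1-u_m^2)$ shows that this sum is indifferent. By (9), $\sum_mH_{lm}\in\mathcal G$. We conclude that $\mathcal G\supseteq\langle\mathcal F\rangle\ni H$. ∎

*Proof of Theorem 3.* Sufficiency in (a) and (b) follows from Theorems 1 and 2. For the rest we use Lemma 3.

(a) Suppose that $H\in\mathcal H$ is non-negative on a dense set $A_1$ and that $H(Q_0)<0$. Take $A_2:=A_1\cup\{Q_0\}$. Any admissible $\underline F$ that dominates the pair satisfies
$$\underline F(H(\Theta_2))=\underline F(H(\Theta_1))\ge0>\underline P_2(H(\Theta_2)).$$
It is therefore not a joint.

(b) Given $H\in\mathcal H$, take $A_1=A_2=A$ such that $\{(Q,H(Q)):Q\in A\}$ is dense in the graph of $H$. If $\underline E$ is admissible, then $\underline E(H(\Theta_1)-H(\Theta_2))=0$. By (2), for every $\varepsilon>0$ there are $g,k$ with
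$$g+k\le H(\Theta_1)-H(\Theta_2),\qquad\underline P_1(g)\ge-\varepsilon,\qquad\underline P_2(k)\ge0.$$
Let $h$ be the supremum of $k+H(\Theta_2)$ over $\mathcal Z$. It is a gamble on $\mathcal Y$, and $k+H(\Theta_2)\le h\le H(\Theta_1)-g$. Applying $R_Q^2$ and $R_Q^1$ gives $H(Q)\le Q(h)\le H(Q)+\varepsilon$ on $A$, and hence on $K$. Thus $H\in\mathcal A(K)$.

(c) Take $A_1\subseteq\{H\ge a\}$ and $A_2\subseteq\{H\le b\}$. Every coherent $\underline F$ that dominates the pair has $\underline F(H(\Theta_1)-H(\Theta_2))\ge a-b>0$, so it is not admissible.

If $\mathcal Y$ is countable, then $\ell^1(\mathcal Y)\times\mathbb R$ is separable, and all the sets $A_i$ can be taken countable. ∎

The next example shows that the RIP theorem fails in Walley's theory. It describes two experts who agree that $Y$ is geometric. One holds that the parameter is rational, and the other that it is irrational.

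*Example 2.* Let $\mathcal Y=\{0,1,\dots\}$, and let $\underline Q$ be the lower envelope of $Q_\theta(y)=(1-\theta)\theta^y$ for $\theta\in[1/3,2/3]$. Case c applies with $Y_1=\{0\}$.

The mixtures $Q_\mu=\int Q_\theta\,d\mu$, with $\mu$ a Borel probability on the interval, form a compact convex set, which is therefore $K$. Since $Q_\mu(Y\ge k)=\int\theta^kd\mu$, the mixture determines $\mu$. By the Weierstrass theorem, $Q_\mu\mapsto\int\varphi\,d\mu$ belongs to $\mathcal A(K)$ for every continuous $\varphi$.

For each $q$, the indicator of $\{\theta\ne q\}$ is a sum of non-negative continuous functions, so $Q_\mu\mapsto\mu(\{q\})$ belongs to $\mathcal W(K)$. Summing over the rationals, so does $H(Q_\mu):=\mu(\mathbb Q)$. Both $\{H=1\}$ and $\{H=0\}$ are dense in $K$.

By Theorem 3(c), there are two pairwise compatible σ-envelopes on countable spaces that no conglomerable lower prevision dominates. Their sets of strictly desirable gambles are conglomerable and pairwise compatible, and yet no conglomerable coherent set includes both. ♦

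Conditions (a) and (b) of Theorem 3 are different.

*Example 3.* On $\mathcal Y=\{1,2,\dots\}\times\{+,-\}$, let $K$ consist of the mass functions $Q_a(m,\pm)=2^{-m-1}(1\pm a_m)$ with $\sum_m|a_m|\le1$. It is compact and convex, and Case c applies with $Y_1=\{1\}\times\{+,-\}$.

Let $e_m$ be the unit vectors. If $Q_a\to Q_{\pm e_m}$, then $a\to\pm e_m$ in $\ell^1$, so every $H\in\mathcal B(K)$ is continuous at these points. Every element of $K$ is a countable mixture of them, so $\mathcal B(K)$ satisfies the minimum principle. However, $Q_a\mapsto\sum_ma_m$ belongs to $\mathcal W(K)$ and is discontinuous, because $Q_{e_m}\to Q_0$.

Thus every pair has a joint that is a σ-envelope, while the natural extension of some pair is not even conglomerable. ♦

For compact credal sets, the conditions on the natural extension become two classical properties of Banach spaces.

**Corollary 1.** *Let $K$ be compact. Every pair over $\underline Q$ has a natural extension that is a σ-envelope if and only if $\mathcal A(K)$ is reflexive. Under the assumption of Case c, every pair has a conglomerable natural extension if and only if $\mathcal A(K)$ contains no isomorphic copy of $c_0$.*

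*Proof.* Here $\mathcal A(K)$ is the space of continuous affine functions on $K$. Its dual ball is the convex hull of $K\cup-K$, and its bidual is $\mathcal B(K)$ [15]. Theorem 3(b) gives the first statement.

The summable sequences in $\mathcal A(K)$ are its weakly unconditionally Cauchy series. By the Orlicz–Pettis theorem, applied to their subseries, $\mathcal W(K)=\mathcal A(K)$ if and only if all these series converge unconditionally. By the Bessaga–Pełczyński theorem [16], this happens if and only if $\mathcal A(K)$ contains no copy of $c_0$. ∎

## 6 Two-monotone separators

A coherent lower prevision $\underline Q$ is *2-monotone* when $\underline Q(f\vee g)+\underline Q(f\wedge g)\ge\underline Q(f)+\underline Q(g)$ for all gambles $f,g$. It is then the Choquet integral with respect to its restriction to events, and it is additive on comonotone gambles [17]. This class includes the natural extensions of belief functions, possibility measures, and the linear-vacuous and pari-mutuel models. We call $\rho(f):=\overline Q(f)-\underline Q(f)$ the *imprecision* of $f$.

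**Theorem 4.** *Let $\underline Q$ be a 2-monotone σ-envelope on $\mathcal Y$, and $K:=\mathcal M(\underline Q)$.*

*(a) We have $\mathcal W(K)=\mathcal A(K)$.*

*(b) If there is $c>0$ such that every event has imprecision $0$ or at least $c$, then $\mathcal B(K)=\mathcal A(K)$.*

*(c) If there is no such $c$, then some pair over $\underline Q$ is dominated by no mass function.*

The seminorm $\rho$ is additive on comonotone gambles, so truncating a gamble does not increase it. Since $\rho(f)=\sup_{Q,Q'\in K}(Q(f)-Q'(f))$, it is also lower semicontinuous under bounded pointwise convergence of nets.

Write $y\approx y'$ when $f(y)=f(y')$ for every $f$ with $\rho(f)=0$. Choose a representative $\hat y$ in the class of each $y$, and put $f^\circ(y):=f(y)-f(\hat y)$.

**Lemma 4.** *Under the assumptions of Theorem 4, $\rho(f-f^\circ)=0$ for every gamble $f$. Moreover, there are $c_y>0$ such that $c_y|f^\circ(y)|\le\rho(f)$ for all $f$ and $y$. In case (b) we can take $c_y=c$.*

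*Proof.* The gambles with $\rho(f)=0$ form a linear space that contains the constants. It is closed under $f\mapsto f^+$ and under bounded pointwise limits. Given a class $D$ and $y'\notin D$, it contains some $f$ with $0\le f\le1$, $f=1$ on $D$ and $f(y')=0$. Finite minima of such gambles converge to $I_D$. The space thus contains every $I_D$, and hence every gamble that is constant on classes. This proves the first assertion.

Let $y\ne\hat y$. The gambles with $0\le f\le1$, $f(y)=1$ and $f(\hat y)=0$ form a pointwise compact set on which $\rho>0$. So $\rho$ has a positive minimum $c_y$ on this set, and the inequality follows by truncation and scaling. In case (b), every event that separates $y$ from $\hat y$ has imprecision at least $c$. Therefore $\rho(f)=\int\rho(I_{\{f>t\}})\,dt\ge c|f^\circ(y)|$. ∎

The proof of (a) splits each partial sum of a series into a bounded part and a remainder, in the spirit of the Brézis–Lieb lemma [18].

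*Proof of Theorem 4.* (a) We must show that the sum $H$ of a summable sequence in $\mathcal A(K)$ belongs to $\mathcal A(K)$. Approximating the $m$-th term within $2^{-m}$ and rescaling, we may assume that the terms are gambles $h_m$ with $\sum_m|Q(h_m)|\le1$ on $K$. Then
$$\rho\Big(\sum_{m\in I}\pm h_m\Big)\le2\qquad\text{for all finite }I\text{ and all signs}.\tag{10}$$

Since $\mathcal A(K)$ contains the constants, we work modulo constants. Fix $Q_0\in K$, identify a gamble $f$ with $Q\mapsto(Q-Q_0)(f)$, and replace $H$ by $H-H(Q_0)$. Extend $\rho$ to functionals by $\rho(G):=\sup G-\inf G$. By Lemma 4 we may replace $h_m$ by $h_m^\circ$. Then (10) gives $\sum_m|h_m(y)|\le2/c_y$. The partial sums $s_N$ thus converge pointwise on $\mathcal Y$ to a real function $s$, and pointwise on $K$ to $H$.

Let $\tau_t$ denote truncation to $[-t,t]$. By lower semicontinuity, $\rho(\tau_ts)\le2$. For $t'>t$, comonotone additivity gives
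$$\rho(\tau_{t'}s-\tau_ts)=\rho(\tau_{t'}s)-\rho(\tau_ts).$$
Hence $\tau_ts$ converges uniformly on $K$ to some $G\in\mathcal A(K)$ as $t\to\infty$. We show that $H=G$.

Fix $Q\in K$ and put $d:=|H(Q)-G(Q)|$. For a gamble $a$ and $\eta=\pm1$, comonotone additivity gives
$$\rho(a+\eta s_N)\ge\rho\big(\tau_t(a+\eta s_N)\big)+\big|(Q-Q_0)\big(a+\eta s_N-\tau_t(a+\eta s_N)\big)\big|.$$
We let first $N\to\infty$ and then $t\to\infty$. The functions $\tau_t(a+\eta s)-\eta\tau_ts$ are bounded by $\sup|a|$ and converge pointwise to $a$. So $\tau_t(a+\eta s)\to a+\eta G$ pointwise on $K$, and we obtain
$$\liminf_N\rho(a+\eta s_N)\ge\rho(a+\eta G)+d.$$
By approximation this holds for all $a\in\mathcal A(K)$. Replacing $a$ by $a-\eta G$ yields
$$\liminf_N\rho\big(a+\eta(s_N-G)\big)\ge\rho(a)+d.$$

Suppose that $d>0$. Starting from $a_0:=0$, we can choose $N_1<N_2<\cdots$ such that $a_j:=a_{j-1}+(-1)^j(s_{N_j}-G)$ satisfies $\rho(a_j)\ge jd/2$. For even $j$ the copies of $G$ cancel, and $a_j$ is a sum of finitely many distinct terms $h_m$. For large even $j$ this contradicts (10). Hence $d=0$.

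(b) Let $V$ be the linear span of $K-K$, and take $v\in V$ with $\|v\|_1\le c$. By Lemma 4, $v(f)=v(f^\circ)\le\rho(f)$ for every gamble $f$. By separation, $v$ lies in the closure of $K-K$.

Approximate $v$ within $c/2$ by an element of $K-K$, and repeat the argument with twice the remainder. This gives
$$v=\sum_{m\ge0}2^{-m}(Q_m-Q_m')\in2(K-K).$$
The linear part of any $H\in\mathcal B(K)$ is therefore $\|\cdot\|_1$-bounded on $V$. By the Hahn–Banach theorem, $H$ is given by a gamble.

(c) We first show that, for $P\in K$ and an event $B$ with $w:=\rho(I_B)>0$, the convex set
$$S:=\{Q\in K:Q(B)\ge\overline Q(B)-w/4\}$$
has an element within distance $3w$ of $P$. For $0\le f\le1$ and $\lambda\ge1$, comonotone additivity gives
$$\overline Q(f+\lambda I_B)=\overline Q(f+I_B)+(\lambda-1)\overline Q(B)\ge P(f)-w+\lambda\overline Q(B).$$
Outside $S$ we have $Q(f+\lambda I_B)\le1+\lambda\overline Q(B)-\lambda w/4$. For large $\lambda$, the upper prevision on the left is therefore a supremum over $S$. It follows that $\sup_{Q\in S}Q(f)\ge P(f)-w$. By separation, the distance from $P$ to $S$ is at most $2w$, as required.

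Now choose events $B_m$ whose imprecisions satisfy $0<w_{m+1}\le w_m/100$. Let
$$G_m(Q):=\frac{Q(B_m)-\underline Q(B_m)}{w_m}\in[0,1],$$
and let $H\in\mathcal B(K)$ be the pointwise limit of $G_m$ along a free ultrafilter.

Given $P\in K$ and $m_0$, put $P_{m_0-1}:=P$. For $m\ge m_0$, choose $P_m\in K$ with $G_m(P_m)\ge3/4$ and $\|P_m-P_{m-1}\|_1\le3w_m$. The limit $P'$ satisfies $\|P'-P\|_1\le4w_{m_0}$ and $\|P'-P_m\|_1\le w_m/33$. Hence $G_m(P')\ge2/3$ for all $m\ge m_0$. This shows that $\{H\ge2/3\}$ is dense. The same argument with the complements of the $B_m$ shows that $\{H\le1/3\}$ is dense. Theorem 3(c), in Case σ, completes the proof. ∎

Combining this with Theorems 1 and 2 gives our main positive result.

**Corollary 2.** *Assume (A), and suppose that the marginal on every separator is 2-monotone. Then $\underline E$ is a conglomerable joint, and so it is the conglomerable natural extension of $\underline P_1,\dots,\underline P_r$. If moreover the non-zero imprecisions of events are bounded away from zero on every separator, then $\underline E$ is a σ-envelope.*

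*Example 4.* Let $P_0$ be a mass function with infinite support, and let $0<\delta<1$. In the linear-vacuous model $\underline Q(f)=(1-\delta)P_0(f)+\delta\inf f$, every non-trivial event has imprecision $\delta$. The natural extension of any pair over it is thus a σ-envelope.

In the pari-mutuel model, whose credal set is $\{P:P\le(1+\delta)P_0\}$, singletons have arbitrarily small positive imprecision. The natural extension of any pair over it is conglomerable, but for some pair it is dominated by no mass function. This happens however small $\delta$ is. ♦

## 7 Conclusions

For lower envelopes of mass functions, the RIP theorem does not extend in general to conglomerable or to countably additive joints. We have characterised the separator marginals for which it always does, subject to the positivity assumption of Case c when conglomerability is concerned. For 2-monotone separators, conglomerability of the natural extension is automatic, whereas countable additivity is guaranteed only by a gap in the imprecision of events.

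The results also give a local test for assessments that are not initially pairwise compatible. A coherent natural extension of assessments on a join tree is the natural extension of its own marginals on $S_1,\dots,S_r$, which are the output of the propagation in [5]. If these marginals are σ-envelopes and are 2-monotone on the separators, then the whole natural extension is conglomerable.

Two questions remain. We do not know whether the positivity assumption of Case c can be removed from Theorem 3. In addition, we have worked with all gambles, as in [5], and with mass functions. Envelopes of continuous distributions on measurable gambles are not covered, and would require a measurable version of Lemma 2.
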